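\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{running}{Running example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\ib}{\boldsymbol{i}}
\newcommand{\jb}{\boldsymbol{j}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tod}{\xrightarrow[N\to\infty]{\mathcal{D}}}

\begin{document}

\begin{center}
{\Large\textsc{A short proof of the Gaussian limit theorem for $U$-statistics on row-column exchangeable matrices}}
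\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Le Minh showed that a $U$-statistic on a dissociated row-column exchangeable matrix is asymptotically Gaussian, at any order of degeneracy, if its principal support graphs are connected. We give a short proof based on Taylor's formula and H\"older's inequality. It is Stein's argument for sums of independent variables with one added step, a telescoping sum along a spanning tree of each graph. There is no enumeration of overlapping graphs, no fourth moment and no conditional variance to estimate. The proof applies to every square-integrable kernel, and to unequal growth of the numbers of rows and columns. For kernels with a third moment, it also gives a Wasserstein rate of order $N^{-1/2}$ in the balanced regime.

\paragraph{Keywords:} degenerate $U$-statistics, row-column exchangeability, central limit theorem, Stein's method, spanning trees.

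\section*{Introduction}

A $U$-statistic averages a fixed function over all subsamples of a given size. For i.i.d.\ observations, its limit is Gaussian in the non-degenerate case \citep{hoeffding1948} and non-Gaussian otherwise \citep{rubin1980}. Network data behave differently. Edges carry randomness of their own, so a degenerate statistic can still have a Gaussian limit. This is useful in testing, where the null hypothesis often forces degeneracy.

\paragraph{$U$-statistics on RCE matrices.}
Let $Y=(Y_{ij})_{i,j\ge1}$ be a real random matrix. We assume that it is \textit{row-column exchangeable} (RCE): permuting the rows, or the columns, preserves its law. We also assume that it is \textit{dissociated}: submatrices with no row and no column in common are independent. A \textit{kernel} is a measurable real function $h$ of a $p\times q$ matrix, invariant under row permutations and under column permutations. Write $[m]=\{1,\dots,m\}$ and $\|X\|_s=\E[|X|^s]^{1/s}$. For $m\ge p$ and $n\ge q$, set
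\[
U_{m,n}=\binom mp^{-1}\binom nq^{-1}\sum_{\substack{\ib\subseteq[m],\ |\ib|=p\\ \jb\subseteq[n],\ |\jb|=q}}h(Y_{\ib,\jb}),
\]
where $Y_{\ib,\jb}$ is the submatrix with rows $\ib$ and columns $\jb$. We abbreviate $\|h(Y_{[p],[q]})\|_s$ to $\|h\|_s$, and assume throughout that $\|h\|_2<\infty$.

\citet{leminh2024} expands $U_{m,n}$ into orthogonal terms indexed by bipartite graphs. The smallest non-empty graphs that contribute are the \textit{principal support graphs}. The main result of that paper, its Theorem~3.3, is that the limit is Gaussian when they are all connected. We restate it as Theorem~\ref{th:main}.

\begin{running}[Two-stars]
We borrow from \citet{leminh2024} the kernel $h(y_{11},y_{12})=y_{11}y_{12}$, applied to i.i.d.\ $\mathcal N(0,1)$ entries. The summand $Y_{ij}Y_{ij'}$ is indexed by the path joining row $i$ to columns $j$ and $j'$. The summands are uncorrelated but dependent. Section~\ref{sec:example} follows the proof on this statistic.
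\end{running}

\paragraph{Contribution.}
The theorem is known, and our contribution is its proof. Recall the argument of \citet{stein1972} for a sum $W=\sum_aX_a$ of small, centered, independent variables. Since $\E[X_af(W-X_a)]=0$, Taylor's formula gives
\[
\E[Wf(W)]\approx\E[W^2]\,\E[f'(W)],
\]
and this relation forces $W$ to be nearly Gaussian. For a sum $W=\sum_GX_G$ indexed by graphs, the corresponding expectations need not vanish. We show that their sum is small by exploring each $G$ one node at a time. Connectedness lets us reach each new node through an edge of $G$. As $X_G$ is centered in the variable of that edge, the step costs only a second difference of $f$. One application of H\"older's inequality bounds it, whatever the shape of $G$.

\paragraph{Relation to prior work.}
The graph-indexed decomposition and the connectedness criterion originate with \citet{janson1991}, for unipartite graphs. That paper, \citet[Chap.~11]{janson1997} and \citet{leminh2024} use the method of moments. For every $K$, one sorts the $K$-tuples of graphs by their overlaps, shows that only pairings survive, and counts the pairings. \citet{liu2025} study related statistics through cumulants of all orders.

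A second group of proofs goes through a general limit theorem. \citet{janson1994} uses martingales, which requires convergence of a quadratic variation. \citet{zhang2022} uses exchangeable pairs, which requires concentration of a conditional second moment, and obtains Berry--Esseen bounds under a fourth moment. For RCE matrices, \citet{leminh2026} treats varying laws through the fourth moment theorem of \citet{dejong1990}, in the form given by \citet{dobler2017}. The same paper identifies the limits for square-integrable kernels with disconnected graphs. See also \citet{barthel2026} for varying kernels. Our proof needs neither the counts of the first group nor the limit theorems of the second.

The closest methods are those of \citet{barbour1989} and \citet{kaur2021}. The second step of our main lemma is the local expansion of the former. The latter apply Stein's method to bounded centered subgraph counts, and point out that earlier approaches, including that of \citet{barbour1989}, do not cover these uncorrelated summands. We also borrow from \citet{tikhomirov1980}, who derives a differential equation for the characteristic function by telescoping over nested sets of deleted summands. Inequality~\eqref{eq:rio} is a standard martingale inequality, found with a better constant in \citet{rio2009}. The part that we believe to be new is the spanning tree step, with its second-difference bound.

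\paragraph{Summary and outline.}
Section~\ref{sec:ahk} introduces the latent variables and a cancellation rule. Section~\ref{sec:decomposition} recalls the decomposition needed to state the theorem. Section~\ref{sec:asymptotic} proves the theorem from two lemmas, and Section~\ref{sec:extensions} gives extensions. The decomposition is proved in Appendix~\ref{app:decomposition} and the two lemmas in Appendix~\ref{app:gaussian}. The only cited result used in the proof of Theorem~\ref{th:main} is the representation~\eqref{eq:ahk}, on which its statement already depends.

\section{Graphs and Aldous--Hoover--Kallenberg variables}
\label{sec:ahk}

This section attaches independent variables to the nodes and edges of a complete bipartite graph. Our notation mostly follows \citet{leminh2024}.

\subsection{Representation and notation}

By the Aldous--Hoover--Kallenberg (AHK) theorem \citep{hoover1979,aldous1981,kallenberg2005}, a dissociated RCE matrix can be written, on a possibly enlarged probability space, as
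\begin{equation}
Y_{ij}=\phi(\xi_i,\eta_j,\zeta_{ij})\quad\text{a.s.},
\label{eq:ahk}
\end{equation}
where $\phi$ is measurable and all the $\xi_i,\eta_j,\zeta_{ij}$ are independent and uniform on $[0,1]$. We fix one such representation.

Let $K_{\ib,\jb}$ be the complete bipartite graph with row nodes $\ib$ and column nodes $\jb$, and let $K_{m,n}=K_{[m],[n]}$. Row nodes are regarded as distinct from column nodes. A \textit{graph} is a subgraph $G$ of $K_{m,n}$, possibly with isolated nodes, and $V(G)$ is its node set. We identify an edge with the set of its two endpoints. Connected graphs are non-empty, and a single node is connected. A graph has \textit{size} $(r,c)$ if it has $r$ row nodes and $c$ column nodes. Isomorphisms send rows to rows and columns to columns. The set $\Gamma_{r,c}$ contains one graph from each isomorphism class of size $(r,c)$, and $\Aut(G)$ is the automorphism group of $G$.

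Row node $i$ carries $\xi_i$, column node $j$ carries $\eta_j$, and the edge between them carries $\zeta_{ij}$. We write $H(G)$ for the family of variables carried by the nodes and edges of $G$.

\subsection{A cancellation rule}

Let $L_2^*(G)$ consist of the square-integrable functions $X$ of $H(G)$ such that $\E[X\mid H(F)]=0$ for every proper subgraph $F$ of $G$. For such an $X$, independence of the AHK variables gives
\begin{equation}
\E[X\mid H(F)]=\E[X\mid H(F\cap G)]=0\qquad\text{whenever }G\not\subseteq F.
\label{eq:vanish}
\end{equation}
Let $x$ be a node or an edge, and let $K_{m,n}-x$ be the graph obtained by deleting it. Deleting a node also deletes its edges, while deleting an edge keeps its endpoints. We say that a random variable \textit{avoids} $x$ if it is a function of $H(K_{m,n}-x)$. Taking $F=K_{m,n}-x$ in~\eqref{eq:vanish}, we obtain, provided that $XZ$ is integrable,
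\begin{equation}
\E[XZ]=0\qquad\text{if $X\in L_2^*(G)$ and $Z$ avoids a node or an edge of $G$.}
\label{eq:cancel}
\end{equation}
In particular, the spaces $L_2^*(G)$ are mutually orthogonal, since one of any two distinct graphs has a node or an edge that the other lacks.

\section{Decomposition of $U$-statistics and of their variance}
\label{sec:decomposition}

We now recall the decomposition of \citet{leminh2024}, indexed here by labeled graphs. For $G\subseteq K_{\ib,\jb}$ with $|\ib|=p$ and $|\jb|=q$, the projections $p^G=p^G(h)$ are defined recursively by
\begin{equation}
\sum_{F\subseteq G}p^F=\E[h(Y_{\ib,\jb})\mid H(G)].
\label{eq:projection}
\end{equation}
Thus $p^\emptyset=\E[U_{m,n}]$. By the symmetry of $h$, the variable $p^G$ is the same for all $K_{\ib,\jb}$ containing $G$, and its law depends only on the isomorphism class of $G$. Solving the recursion expresses $p^G$ as a fixed linear combination of conditional expectations. It is therefore linear in $h$, and
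\begin{equation}
\|p^G(h)\|_s\le C_{p,q}\|h\|_s\qquad(s\ge1).
\label{eq:bounded}
\end{equation}

From now on, $(r,c)$ ranges over the pairs with $0\le r\le p$, $0\le c\le q$ and $r+c\ge1$. Write $(m)_r=m(m-1)\cdots(m-r+1)$ and set
\[
P^{r,c}=\frac{(p)_r(q)_c}{(m)_r(n)_c}\sum_{G\text{ of size }(r,c)}p^G,
\qquad
V^{(r,c)}=(p)_r^2\,(q)_c^2\sum_{G\in\Gamma_{r,c}}\frac{\E[(p^G)^2]}{|\Aut(G)|}.
\]

\begin{proposition}
\label{prop:decomposition}
Each $p^G$ belongs to $L_2^*(G)$. The variables $P^{r,c}$ are centered and orthogonal, and
\[
U_{m,n}-p^\emptyset=\sum_{(r,c)}P^{r,c},
\qquad
\Var[P^{r,c}]=\frac{V^{(r,c)}}{(m)_r(n)_c}.
\]
\end{proposition}

The proof is given in Appendix~\ref{app:decomposition}.

\section{Asymptotic behavior}
\label{sec:asymptotic}

We first define the principal support graphs. We then prove the Gaussian limit theorem and illustrate the argument on the running example.

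\subsection{Principal support graphs}

In the \textit{balanced regime}, the dimensions satisfy $m_N+n_N=N$ and $m_N/N\to\rho\in(0,1)$. We write $U_N=U_{m_N,n_N}$, and exclude the trivial case where $h(Y_{[p],[q]})$ is a.s.\ constant.

\begin{definition}
The \textnormal{principal degree} $d$ is the least number of nodes of a non-empty graph $G$ with $p^G\ne0$. The \textnormal{principal support graphs} are the graphs with $d$ nodes and $p^G\neq0$.
\end{definition}

\subsection{The Gaussian limit}
\label{sec:gaussian}

\begin{theorem}[\citealp{leminh2024}]
\label{th:main}
In the balanced regime, suppose that every principal support graph is connected. Then
\[
N^{d/2}(U_N-p^\emptyset)\tod\mathcal N(0,\sigma^2),
\qquad
\sigma^2=\sum_{r+c=d}\rho^{-r}(1-\rho)^{-c}\,V^{(r,c)}.
\]
\end{theorem}

The proof uses two lemmas, both valid for arbitrary $m$ and $n$. Give a set $A$ of $r$ row nodes and $c$ column nodes the weight $w(A)=m^{-r}n^{-c}$. Put $w(G)=w(V(G))$ and $\delta=\min(m,n)^{-1/2}$. A single node $v$ has weight $w(v)\le\delta^2$. Summing over all nodes, and over all node sets, gives
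\begin{equation}
\sum_vw(v)=2,\qquad\sum_Aw(A)=\Big(1+\frac1m\Big)^m\Big(1+\frac1n\Big)^n<8.
\label{eq:weights}
\end{equation}
Let $\cC$ be any set of connected graphs with at most $k$ nodes each. At most $2^{k^2}$ of them share a given node set, so $\sum_{G\in\cC}w(G)\le C$. Here and below, $C$ denotes a constant that depends only on $k$ and may change from line to line. The lemmas concern sums of the form
\begin{equation}
W=\sum_{G\in\cC}X_G,\qquad X_G\in L_2^*(G),\qquad\|X_G\|_3\le b\,w(G)^{1/2}.
\label{eq:setting}
\end{equation}
The first says that the bound given by orthogonality in $L_2$ also holds in $L_3$. The second is Stein's relation. Their proofs are in Appendix~\ref{app:gaussian}.

\begin{lemma}
\label{lem:norm}
Assume~\eqref{eq:setting}. If every graph of $\cF\subseteq\cC$ contains the node set $A$, then
\[
\Big\|\sum_{G\in\cF}X_G\Big\|_3\le Cb\,w(A)^{1/2}.
\]
\end{lemma}

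\begin{lemma}
\label{lem:stein}
Assume~\eqref{eq:setting}. If $f:\mathbb R\to\mathbb C$ has an $L$-Lipschitz derivative, then
\[
\big|\E[Wf(W)]-\E[W^2]\,\E[f'(W)]\big|\le CLb^3\delta.
\]
\end{lemma}

A truncation turns this into a limit theorem for square-integrable kernels.

\begin{corollary}
\label{cor:clt}
Let $m_N,n_N\to\infty$. Let $W_N=\sum_{G\in\cC_N}a_{N,G}\,p^G$, where $\cC_N$ is a set of connected subgraphs of $K_{m_N,n_N}$ with at most $p$ row nodes and $q$ column nodes. Suppose that the real numbers $a_{N,G}$ satisfy $|a_{N,G}|\le a\,w(G)^{1/2}$ for a fixed $a$, and that $\E[W_N^2]\to\tau^2$. Then $W_N$ converges in distribution to $\mathcal N(0,\tau^2)$.
\end{corollary}

\begin{proof}
First let $W$ be as in~\eqref{eq:setting}, with variance $s^2$ and characteristic function $\psi$. Lemma~\ref{lem:stein} with $f(x)=\exp(\im tx)$ gives $|\psi'(t)+s^2t\psi(t)|\le Cb^3\delta t^2$. Integrating the derivative of $\exp(s^2t^2/2)\psi(t)$ from $0$ to $t$, we get
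\begin{equation}
\big|\E[\exp(\im tW)]-\exp(-t^2\|W\|_2^2/2)\big|\le Cb^3\delta|t|^3.
\label{eq:cf}
\end{equation}
Now let $h^M=h\mathbf 1_{\{|h|\le M\}}$ and $W_N^M=\sum_{G\in\cC_N}a_{N,G}\,p^G(h^M)$, with the same graphs and coefficients as in $W_N$. By~\eqref{eq:bounded}, this sum satisfies~\eqref{eq:setting} with $k=p+q$ and $b=CaM$. By orthogonality and~\eqref{eq:bounded}, $\|W_N-W_N^M\|_2\le Ca\|h-h^M\|_2$. Both terms on the left of~\eqref{eq:cf} are $|t|$-Lipschitz functions of $W\in L_2$, so
\[
\big|\E[\exp(\im tW_N)]-\exp(-t^2\|W_N\|_2^2/2)\big|\le C(aM|t|)^3\delta+Ca|t|\,\|h-h^M\|_2.
\]
Let $N\to\infty$, then $M\to\infty$, and apply L\'evy's continuity theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $W_N=N^{d/2}\sum_{r+c=d}P^{r,c}$. Since $P^{r,c}=0$ for $r+c<d$, Proposition~\ref{prop:decomposition} gives
\begin{equation}
\E[W_N^2]\to\sigma^2,\qquad\big\|N^{d/2}(U_N-p^\emptyset)-W_N\big\|_2=O(N^{-1/2}).
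\label{eq:reduction}
\end{equation}
The variable $W_N$ is a linear combination of the $p^G$ over the principal support graphs, which are connected. Its coefficients are $O(N^{-d/2})$, and these graphs have $w(G)\ge N^{-d}$. Corollary~\ref{cor:clt} therefore applies, and~\eqref{eq:reduction} concludes the proof.
\end{proof}

\begin{remark}
Let $G_1,\dots,G_K\subseteq K_{p,q}$ be connected and pairwise non-isomorphic, and let $Z_\ell$ be the sum of $w(G)^{1/2}p^G$ over all copies $G$ of $G_\ell$. These variables are orthogonal, and Corollary~\ref{cor:clt} applies to each of their linear combinations. Hence they converge jointly to independent centered Gaussians with variances $\E[(p^{G_\ell})^2]/|\Aut(G_\ell)|$. Up to normalization, this recovers Lemma~3.5 of \citet{leminh2024}.
\end{remark}

\subsection{Application to the running example}
\label{sec:example}

For two-stars, $d=3$ and $V^{(1,2)}=2$, so $\sigma^2=2/(\rho(1-\rho)^2)$. To see the idea behind Lemma~\ref{lem:stein}, take $m=n$ and $W=n^{-3/2}\sum_i\sum_{j<j'}Y_{ij}Y_{ij'}$. Fix one summand $Q=n^{-3/2}Y_{ij}Y_{ij'}$ and write $W-Q=B+R+T$, where
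\[
R=n^{-3/2}\,Y_{ij}\sum_{l\ne j,j'}Y_{il},\qquad T=n^{-3/2}\,Y_{ij'}\sum_{l\ne j,j'}Y_{il}.
\]
Each of $B$, $B+R$ and $B+T$ avoids an edge of the two-star. Therefore
\[
\E[Qf(W-Q)]=\E\big[Q\,\big(f(B+R+T)-f(B+T)-f(B+R)+f(B)\big)\big],
\]
whose modulus is at most $L\,\E|QRT|=O(n^{-7/2})$. There are $O(n^3)$ summands, so the total is $O(n^{-1/2})$. Here $\E[W^3]=n^{-7/2}(n)_3$, so $f(x)=x^2$ shows that the order $\delta$ in Lemma~\ref{lem:stein} cannot be improved.

\section{Extensions}
\label{sec:extensions}

\subsection{Unbalanced regimes}

Suppose only that $m_N,n_N\to\infty$. Let $\gamma(N)>0$ be such that $\gamma(N)m_N^{-r}n_N^{-c}$ has a finite limit $\alpha_{r,c}$ whenever $V^{(r,c)}>0$. Let $\mathcal S$ be the set of those pairs for which this limit is positive. The principal support graphs are now the graphs with size in $\mathcal S$ and $p^G\ne0$. The next statement is Theorem~4.2 of \citet{leminh2024}.

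\begin{theorem}
\label{th:unbalanced}
If these graphs are all connected, then
\[
\sqrt{\gamma(N)}\,(U_N-p^\emptyset)\tod\mathcal N\Big(0,\sum_{(r,c)\in\mathcal S}\alpha_{r,c}V^{(r,c)}\Big).
\]
\end{theorem}

\begin{proof}
Let $W_N=\sqrt{\gamma(N)}\sum_{(r,c)\in\mathcal S}P^{r,c}$. By Proposition~\ref{prop:decomposition}, its variance has the stated limit, and $\sqrt{\gamma(N)}(U_N-p^\emptyset)-W_N\to0$ in $L_2$. For a principal support graph $G$, the coefficient of $p^G$ is $O(\sqrt{\gamma(N)}\,w(G))$. This is $O(w(G)^{1/2})$ because $\gamma(N)w(G)$ is bounded. Apply Corollary~\ref{cor:clt}.
\end{proof}

\subsection{Asymmetric kernels}

For a function $h$ without symmetry, \citet{leminh2024} averages over ordered tuples of distinct rows and of distinct columns. Grouping the tuples by their underlying sets gives the $U$-statistic of $h^s$, the mean of $h$ over row and column permutations. Theorems~\ref{th:main} and~\ref{th:unbalanced} thus apply, with the projections computed from $h^s$.

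\subsection{Rate of convergence}

The Wasserstein distance between the laws of $X$ and $Z$ is the supremum of $|\E[g(X)]-\E[g(Z)]|$ over $1$-Lipschitz functions $g$.

\begin{theorem}
In Theorem~\ref{th:main}, assume also that $\|h\|_3<\infty$. Then the law of $(U_N-p^\emptyset)/\sqrt{\Var[U_N]}$ is at Wasserstein distance $O(N^{-1/2})$ from $\mathcal N(0,1)$.
\end{theorem}

\begin{proof}
Let $Z\sim\mathcal N(0,1)$. For every $1$-Lipschitz $g$, the equation $f'(x)-xf(x)=g(x)-\E[g(Z)]$ has a solution whose derivative is $2$-Lipschitz \citep[Lem.~2.4]{chen2011}. Take $W_N$ as in~\eqref{eq:reduction}. Since $\sigma>0$, the bound~\eqref{eq:bounded} shows that $W_N/\|W_N\|_2$ satisfies~\eqref{eq:setting} with $b$ bounded in $N$. By Lemma~\ref{lem:stein}, its law is at distance $O(N^{-1/2})$ from that of $Z$. By~\eqref{eq:reduction}, it differs from the standardized $U$-statistic by $O(N^{-1/2})$ in $L_2$.
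\end{proof}

In the unipartite setting, \citet[Thm.~2.3]{zhang2022} obtains the same order in the Kolmogorov distance, assuming a fourth moment.

\section{Conclusion}

The Gaussian limit theorem follows from Stein's argument for independent sums, once each support graph is explored along a spanning tree. An edge $e$ leaving the explored set $A$ shares one node with it. The identity $w(A)w(e)=w(A\cup e)w(A\cap e)$ turns that shared node into a factor $\min(m,n)^{-1/2}$ in the error. No other feature of the graphs is used, so one estimate serves for all orders of degeneracy and all growth regimes.

\appendix

\section{Proofs for Section~\ref{sec:decomposition}}
\label{app:decomposition}

\begin{proof}[Proof of Proposition~\ref{prop:decomposition}]
By~\eqref{eq:projection}, $p^G$ is a square-integrable function of $H(G)$. We show that $p^G\in L_2^*(G)$ by the usual induction on $G$. Let $G'$ be a proper subgraph of $G$, and condition~\eqref{eq:projection} on $H(G')$. The right side becomes $\sum_{F\subseteq G'}p^F$. On the left, the terms with $F\subseteq G'$ are unchanged, and the other terms with $F\ne G$ vanish by the induction hypothesis and~\eqref{eq:vanish}. Hence $\E[p^G\mid H(G')]=0$. It follows from~\eqref{eq:cancel} that the $P^{r,c}$ are centered and orthogonal.

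Taking $G=K_{\ib,\jb}$ in~\eqref{eq:projection} gives $h(Y_{\ib,\jb})=\sum_{F\subseteq K_{\ib,\jb}}p^F$. A graph of size $(r,c)$ lies in a proportion $(p)_r(q)_c/((m)_r(n)_c)$ of the graphs $K_{\ib,\jb}$, so averaging yields the decomposition of $U_{m,n}$. Finally, each $G\in\Gamma_{r,c}$ has $(m)_r(n)_c/|\Aut(G)|$ copies in $K_{m,n}$, and orthogonality gives the variance.
\end{proof}

\section{Proofs for Section~\ref{sec:gaussian}}
\label{app:gaussian}

By scaling, we take $b=L=1$. The $X_G$ are in $L_3$, while $f$ grows at most quadratically and $f'$ at most linearly, so all the products below are integrable.

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
We use downward induction on $|A|$. If $|A|>k$, the sum is empty. Otherwise, list the nodes outside $A$ as $v_1,\dots,v_\ell$. For $0\le j\le\ell$, let $S_j$ be the sum of $X_G$ over the $G\in\cF$ with $V(G)\subseteq A\cup\{v_1,\dots,v_j\}$. Put $S_{-1}=0$, $D_j=S_j-S_{j-1}$ and $\mu=\max_j\|S_j\|_3$. Taylor's formula for $|x|^3$ gives
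\[
|S_j|^3\le|S_{j-1}|^3+3S_{j-1}|S_{j-1}|\,D_j+3\big(|S_{j-1}|+|S_j|\big)D_j^2.
\]
The middle term is zero for $j=0$. For $j\ge1$ it has mean zero by~\eqref{eq:cancel}, because $S_{j-1}$ avoids $v_j$ and every graph in $D_j$ contains $v_j$. By H\"older's inequality, $\E|S_j|^3-\E|S_{j-1}|^3\le6\mu\|D_j\|_3^2$. Summing up to an index where the maximum $\mu$ is attained, we get
\begin{equation}
\mu^2\le6\sum_{j=0}^\ell\|D_j\|_3^2.
\end{equation}
The sum $D_0$ has at most $2^{k^2}$ terms, all with node set $A$, so $\|D_0\|_3^2\le Cw(A)$. For $j\ge1$, the induction hypothesis for $A\cup\{v_j\}$ gives $\|D_j\|_3^2\le Cw(A)w(v_j)$. By~\eqref{eq:weights},
\[
\sum_{j=0}^\ell\|D_j\|_3^2\le Cw(A).
\]
This completes the induction step, since the sum to be bounded is $S_\ell$ and
\begin{equation}
\|S_\ell\|_3^2\le6\sum_{j=0}^\ell\|D_j\|_3^2.
\label{eq:rio}
\end{equation}
There are at most $k+1$ steps, so the final constant depends only on $k$.
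\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
For a node set $A$, let $W_A$ be the sum of $X_F$ over the $F\in\cC$ with $V(F)\supseteq A$. Write $W_G$ for $W_{V(G)}$. Then $\E[Wf(W)]=I+J$, where
\[
I=\sum_{G\in\cC}\E[X_Gf(W-W_G)],\qquad J=\sum_{G\in\cC}\E\big[X_G\big(f(W)-f(W-W_G)\big)\big].
\]

\medskip
\noindent\textit{Step 1: $|I|\le C\delta$.}
Grow a spanning tree in each $G\in\cC$. That is, choose sets $A_1\subset\dots\subset A_s=V(G)$ such that $A_1$ is a single node and $A_{j+1}=A_j\cup e_j$, where $e_j$ is an edge of $G$ with exactly one endpoint in $A_j$. This is possible because $G$ is connected. Call the pairs $(A_j,e_j)$, $1\le j<s$, the \textit{moves} of $G$.

As $W-W_{A_1}$ avoids a node of $G$, we have $\E[X_Gf(W-W_{A_1})]=0$. Telescope from $A_1$ to $A_s$, and collect the graphs that make the same move. This gives
\begin{equation}
I=\sum_{(A,e)}\E\big[Q_{A,e}\big(f(W-W_{A\cup e})-f(W-W_A)\big)\big],
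\label{eq:telescope}
\end{equation}
where $Q_{A,e}$ is the sum of $X_G$ over the graphs that have $(A,e)$ among their moves.

Fix a move $(A,e)$, and split the terms of $W-W_{A\cup e}$ into three sums:
\begin{itemize}
\item $R$, over the graphs whose node set contains $A$ but not $e$;
\item $T$, over the graphs whose node set contains $e$ but not $A$;
\item $B$, over the graphs whose node set contains neither.
\end{itemize}
Then $W-W_{A\cup e}=B+R+T$ and $W-W_A=B+T$. Each graph in $B$ or $R$ misses an endpoint of $e$, so $f(B+R)-f(B)$ avoids the edge $e$. This edge belongs to every graph in $Q_{A,e}$. By~\eqref{eq:cancel}, the term of index $(A,e)$ in~\eqref{eq:telescope} therefore equals
\[
\E\big[Q_{A,e}\big(f(B+R+T)-f(B+T)-f(B+R)+f(B)\big)\big].
\]
The second difference is $\int_0^R\big(f'(B+T+u)-f'(B+u)\big)\,du$, so its modulus is at most $|R||T|$. By H\"older's inequality and Lemma~\ref{lem:norm}, the term has modulus at most
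\[
\|Q_{A,e}\|_3\|R\|_3\|T\|_3\le C\big(w(A\cup e)\,w(A)\,w(e)\big)^{1/2}=C\,w(A\cup e)\,w(A\cap e)^{1/2}\le C\delta\,w(A\cup e),
\]
because $A\cap e$ is a single node. A given set equals $A\cup e$ for at most $k^2$ moves, so~\eqref{eq:weights} gives $|I|\le C\delta$.

\medskip
\noindent\textit{Step 2: $|J-\E[W^2]\,\E[f'(W)]|\le C\delta$.}
Fix $G\in\cC$, and let $W^\circ$ be the sum of $X_F$ over the $F\in\cC$ that share no node with $G$. The difference $W-W^\circ$ splits into at most $k$ sums, each over graphs containing a fixed node of $G$. Lemma~\ref{lem:norm} thus gives
\[
\|W-W^\circ\|_3\le C\delta,\qquad\|W_G\|_3\le Cw(G)^{1/2}\le C\delta.
\]
Since $f'$ is $1$-Lipschitz,
\[
\big|f(W)-f(W-W_G)-W_Gf'(W^\circ)\big|\le|W_G|\big(|W-W^\circ|+|W_G|\big).
\]
By H\"older's inequality, the term of index $G$ in $J$ is within $C\delta w(G)$ of $\E[X_GW_Gf'(W^\circ)]$.

Let $F\ne G$ be a graph appearing in $W_G$. Some edge with an endpoint in $V(G)$ belongs to exactly one of $F$ and $G$. Indeed, if $V(F)=V(G)$, their edge sets differ. Otherwise, the connected graph $F$ has an edge leaving $V(G)$. This edge is avoided by $W^\circ$ and by one of $X_F$ and $X_G$, so $\E[X_GX_Ff'(W^\circ)]=0$ by~\eqref{eq:cancel}. Only $F=G$ remains. As $X_G$ and $W^\circ$ are independent,
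\[
\E[X_GW_Gf'(W^\circ)]=\E[X_G^2]\,\E[f'(W^\circ)].
\]
This is within $C\delta w(G)$ of $\E[X_G^2]\,\E[f'(W)]$, because $\E[X_G^2]\le w(G)$ and $\E|W-W^\circ|\le C\delta$. It remains to sum over $G$, using $\sum_G\E[X_G^2]=\E[W^2]$ and $\sum_Gw(G)\le C$.
\end{proof}

\end{document}
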